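# Lossless Adaptive Gain-scheduling Control for Continuous-time Polytopic Systems with Parameter-concave Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** State feedback is designed for linear systems whose state and input matrices depend on an unmeasured, time-varying polytopic parameter. Suppose that a gain-scheduled law is strictly certified by a homogeneous Lyapunov function that is concave in the parameter, such as a quadratic form with an affine Lyapunov matrix. An adaptive controller with one state per vertex then guarantees the same decay rate and $L_2$ gain under the same parameter rate bound. If the parameter may carry an arbitrary martingale besides its bounded drift, and the cost is positive definite, the design is exact: its infimal gain is that of all causal controllers with access to the parameter, and is the infimum of an LMI hierarchy. For constant parameters, stabilization only requires each plant to be stabilizable. Examples show that the improvement is strict and that concavity cannot be dropped.

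*Keywords:* Adaptive control; Gain scheduling; Polytopic uncertainty; Minimax control; Linear matrix inequality (LMI).

## 1 Introduction

A basic question in the control of uncertain systems is how much is lost by not measuring the uncertain parameters.

When they are measured, parameter-dependent Lyapunov functions give controllers with a prescribed $L_2$ gain under a prescribed rate bound (Wu et al., 1996). When they are not, the two extreme regimes are well understood. Under arbitrarily fast variation, measurement does not help to stabilize a continuous-time polytopic system (Blanchini, 2000). For constant or sufficiently slow parameters, adaptation achieves stability (Mårtensson, 1985; Fu and Barmish, 1986; Middleton and Goodwin, 1988), without preserving the rate bound or gain of a given scheduled design. Minimax adaptive control addresses the gain (Didinsky and Başar, 1994), with semidefinite upper bounds for finite sets of constant discrete-time models (Rantzer, 2021). For a class of continuous-time Markov jump systems, Guo (2026) shows that hiding the mode does not affect stabilizability.

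Campos et al. (2021) introduced an LMI design in which an adaptive estimate schedules the vertex gains. Oliveira et al. (2025) relaxed its conditions. Their main theorem requires a common slack matrix and an inequality over all mismatches between the parameter and its estimate. It gives asymptotic convergence, and its proof treats the parameter as constant.

This paper improves that theorem in three ways.

1. The slack matrix and the mismatch conditions are removed. The usual measured-parameter inequality suffices whenever its Lyapunov function is concave in the parameter, and the decay rate, gain and rate bound are all preserved (Theorem 1).
2. For parameters whose rate is bounded in conditional mean, and positive definite costs, no causal controller has a smaller infimal gain, even if it measures the parameter. LMIs approach this gain (Theorem 2 and Corollary 1). For deterministic parameters alone, a gap can occur (Section 4).
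3. For constant parameters, the same law implements every smooth gain schedule that stabilizes the frozen plants (Corollary 2). That some adaptive stabilizer exists in this case is classical.

Several ideas are borrowed. Scheduling on a worst-case estimate follows minimax certainty equivalence (Başar and Bernhard, 1995). Lyapunov functions evaluated at the estimate appear in Pomet and Praly (1992) and Krstić and Kokotović (1995). The links between concavity, martingale splitting and a dual state come from games with incomplete information (Aumann and Maschler, 1995; De Meyer, 1996; Cardaliaguet et al., 2016). We also use conjugate Lyapunov functions (Goebel et al., 2006) and smoothing by averaging over linear maps (Dayawansa and Martin, 1999).

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $\mathrm{He}(X)=X+X^T$, and $\star$ marks a symmetric block. For $r\ge2$, $\Omega_r\subset\mathbb R^r$ is the unit simplex, $\mathcal T=\{v:\mathbf 1^Tv=0\}$ and $\Pi=I-\mathbf 1\mathbf 1^T/r$. Smoothness in $a\in\Omega_r$ refers to a neighbourhood in the affine hull, and $\nabla_a$ takes values in $\mathcal T$. We set $\psi(a)=2-|a|^2$, so $1\le\psi\le2$ on $\Omega_r$.

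## 2 Problem Statement

Consider the system
$$\dot x=A(\alpha)x+B(\alpha)u+B_ww,\qquad z=Cx+Du,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $[A(\alpha)\ B(\alpha)]=\sum_{i=1}^r\alpha_i[A_i\ B_i]$ and $\alpha(t)\in\Omega_r$. The matrices $B_w,C,D$ are constant. The case in which all three vanish is called *pure stabilization*.

Let $\mathcal R\subset\mathcal T$ be a polytope containing $0$, and let $\rho=\max_{\nu\in\mathcal R}\max_i|\nu_i|$. A pair $(\alpha,w)$ on a filtered probability space is *admissible* if $\alpha$ is adapted and
$$\alpha(t)=\alpha(0)+\int_0^t\nu(s)\,ds+m(t)\in\Omega_r,\qquad \nu(s)\in\mathcal R. \tag{2}$$
Here $m$ is a càdlàg martingale with $m(0)=0$, the processes $\nu,w$ are progressively measurable, and $\mathbb E\int_0^T|w|^2dt<\infty$ for all $T$.

The deterministic members of this class are the usual trajectories with $\dot\alpha\in\mathcal R$. For them all expectations can be erased. The class also contains Markov chains with suitably bounded jump intensities.

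**Problem 1.** Given $\lambda\ge0$ and $\gamma>0$, find a schedule $\phi$ and an estimate $\hat\alpha(t)\in\Omega_r$, computed causally from $x$ alone, such that $u=\phi(x,\hat\alpha)$ gives
$$\mathbb E\int_0^Te^{\lambda t}\big(|z|^2-\gamma^2|w|^2\big)dt\le M(1+|x_0|^2) \tag{3}$$
for some $M>0$, all $T$, all $x_0$ and all admissible pairs. If $\lambda>0$ and $w=0$, a moment of $x$ must also decay exponentially.

The law of Campos et al. (2021) corresponds to $\phi(x,a)=\sum_ia_iK_ix$.

As a benchmark, call $\gamma$ *attainable with full information* if there is $M$ such that, for each $x_0$ and each admissible pair, some progressively measurable, locally square-integrable $u$ satisfies (3) for all $T$. This input may use the past and present of $\alpha$ and $w$, and their law. Let $\gamma^*\in[0,\infty]$ be the infimum of these levels.

## 3 LMI Design Condition

We begin with the standard gain-scheduling inequality and one curvature requirement.

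**Definition 1.** Let $W(x,a)>0$ be $C^2$ and $\phi(x,a)$ be $C^1$ for $x\ne0$. Let them be positively homogeneous in $x$ of degrees $d$ and $1$, and zero at $x=0$. Here $d=2$, except that any $d>0$ is allowed in pure stabilization. The pair is a *concave certificate* if $W(x,\cdot)$ is concave on $\Omega_r$ and
$$\nabla_xW^T\big(A(a)x+B(a)\phi\big)+\nu^T\nabla_aW+\lambda W+|Cx+D\phi|^2+\frac{|B_w^T\nabla_xW|^2}{4\gamma^2}<0 \tag{4}$$
for all $x\neq0$, $a\in\Omega_r$ and $\nu\in\mathcal R$.

Write $\underline W(x)$ and $\overline W(x)$ for the minimum and maximum of $W(x,\cdot)$ on $\Omega_r$. For $\xi\in\mathcal T$ and $\sigma>0$, define
$$U(x,\xi,\sigma)=\max_{a\in\Omega_r}\big\{W(x,a)+\sigma\psi(a)+\xi^Ta\big\}. \tag{5}$$
The estimate $\hat\alpha$ is the maximizer in (5). The gradient of the objective at that point is
$$\eta=\xi+\nabla_aW(x,\hat\alpha)-2\sigma\Pi\hat\alpha. \tag{6}$$

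**Lemma 1.** For a concave certificate, $\hat\alpha$ is unique and locally Lipschitz, $U$ is $C^1$, and
$$dU=\nabla_xW(x,\hat\alpha)^Tdx+\hat\alpha^Td\xi+\psi(\hat\alpha)\,d\sigma,\qquad \eta^T(a-\hat\alpha)\le0\quad\forall a\in\Omega_r. \tag{7}$$
If $d\ne2$, the regularity claims apply separately on $\{x\neq0\}$ and $\{x=0\}$. Moreover, if $\beta=(1-\delta)a+\delta\mathbf 1/r$ with $a\in\Omega_r$ and $0<\delta<1$, then
$$\underline W(x)+\sigma+\tfrac\delta r|\xi|\le U-\xi^T\beta\le\overline W(x)+2\sigma+2|\xi|. \tag{8}$$

*Proof.* The objective is strongly concave with modulus $2\sigma$. Its maximizer is thus unique and is characterized by the inequality in (7). Adding these inequalities for two data points bounds $2\sigma|\hat\alpha-\hat\alpha'|$ by the difference of the two gradients at $\hat\alpha'$. That difference is locally Lipschitz in the data, including at $x=0$ when $d=2$, by homogeneity. The formula for $dU$ is Danskin's theorem.

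The upper bound in (8) is immediate. For the lower bound, evaluate (5) at a vertex where $\xi_i$ is largest. Since $\mathbf 1^T\xi=0$, we have $\xi^T\beta\le(1-\delta)\max_i\xi_i$ and $\max_i\xi_i\ge|\xi|/r$. ∎

The search for a certificate becomes convex after conjugation in $x$. For this we take $z=(x,u)$. Any positive definite weights on $x$ and $u$ reduce to this case by a change of coordinates. Define
$$\mathcal H_\gamma[G]=p^TA(a)\nabla_pG+\tfrac14|\nabla_pG|^2+\lambda G-\nu^T\nabla_aG-|B(a)^Tp|^2+\gamma^{-2}|B_w^Tp|^2.$$

**Definition 2.** A *dual certificate* is a function $G(p,a)$, smooth for $p\ne0$, with $G(sp,a)=s^2G(p,a)$ for all real $s$, such that
$$\nabla^2G>0,\qquad\mathcal H_\gamma[G]<0\qquad\forall p\ne0,\ a\in\Omega_r,\ \nu\in\mathcal R. \tag{9}$$
The Hessian is taken jointly in $(p,a)$, on $\mathbb R^n\times\mathcal T$.

**Lemma 2.** Let $z=(x,u)$ and let $G$ be a dual certificate. Put $W(x,a)=\max_p\{2p^Tx-G(p,a)\}$, with maximizer $p(x,a)$, and $\phi=-B(a)^Tp(x,a)$. Then $(W,\phi)$ is a concave certificate.

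*Proof.* Euler's identity gives $2G=p^T\nabla_p^2G\,p>0$ for $p\neq0$. The function $G$ is $C^1$ across $p=0$, so (9) makes it jointly convex. Hence $W(x,\cdot)$ is concave, as a partial maximum of a jointly concave function.

The maximizer is the unique solution of $\nabla_pG=2x$. It is homogeneous of degree one, and smooth for $x\ne0$ by the implicit function theorem. At this point $W=G$, $\nabla_xW=2p$ and $\nabla_aW=-\nabla_aG$. Substitution turns the left side of (4) into $\mathcal H_\gamma[G]$. ∎

The next lemma is the converse result.

**Lemma 3.** If $z=(x,u)$ and $\gamma>\gamma^*$, a dual certificate exists.

*Proof.* Multiplying $x,u,w$ by $e^{\lambda t/2}$ replaces $A$ by $A+\lambda I/2$. Since $p^T\nabla_pG=2G$, this accounts for the term $\lambda G$, so we may assume $\lambda=0$. Fix $\gamma_0<\gamma$ attainable with full information, with constant $M$.

*Step 1: an adjoint control problem.* A *plan* from $(p,a)\in\mathbb R^n\times\Omega_r$ is a finite tree of the following moves, with every branch ending in a stop.

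- *Flow:* for a fixed duration, follow $\dot p=-A(\alpha)^Tp-y$ and $\dot\alpha=\nu$. Here $y$ is continuous, $\nu\in\mathcal R$ is constant, and $\alpha$ stays in $\Omega_r$.
- *Split:* jump at random to one of two points of $\mathbb R^n\times\Omega_r$, with mean equal to the current point.
- *Stop:* if $p=0$, remain at the current point forever, with $y=0$.

Let $G_0(p,a)$ be the infimum over plans from $(p,a)$ of
$$J=\mathbb E\int_0^\infty\big(|y|^2+|B(\alpha)^Tp|^2-\gamma_0^{-2}|B_w^Tp|^2\big)dt.$$
Steering $p$ linearly to zero in unit time, with $\nu=0$, gives $G_0\le c_0|p|^2$ for a constant $c_0$.

For a lower bound, fix a plan from $(p_0,a)$. Use the filtration generated by the splits made up to and including time $t$. Each split node has a deterministic time, and its jump has zero mean given that the node is reached. Thus $\alpha$ satisfies (2), and it forms an admissible pair with $w=\gamma_0^{-2}B_w^Tp$.

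Given $x_0$, take $u$ satisfying (3). The state is continuous and adapted, so its value at a split does not depend on the outcome. Splits therefore leave $\mathbb E[p^Tx]$ unchanged. For $T$ beyond the last stop, $p(T)=0$, and integration by parts gives
$$\begin{aligned}2p_0^Tx_0&=2\,\mathbb E\int_0^T\big(y^Tx-p^TB(\alpha)u-\gamma_0^2|w|^2\big)dt\\&\le J+\mathbb E\int_0^T\big(|x|^2+|u|^2-\gamma_0^2|w|^2\big)dt\le J+M(1+|x_0|^2).\end{aligned}$$
Taking $x_0=p_0/M$ yields $G_0\ge|p|^2/M-M$. Scaling $p$ and $y$ shows that $G_0(sp,a)=s^2G_0(p,a)$ for $s\ne0$. Letting $s\to\infty$ removes the constant:
$$|p|^2/M\le G_0(p,a)\le c_0|p|^2. \tag{10}$$

*Step 2: a strict inequality almost everywhere.* A plan may start with a split, so $G_0$ is jointly convex. It is therefore locally Lipschitz and almost everywhere differentiable when $a$ is in the relative interior of $\Omega_r$. At a point of differentiability, (10), convexity and Euler's identity give
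$$2|p|/M\le|\nabla_pG_0|\le4c_0|p|. \tag{11}$$
A plan may also start with a short flow with constant $y$ and $\nu$. Letting its duration tend to zero gives
$$0\le|y|^2+|B^Tp|^2-\gamma_0^{-2}|B_w^Tp|^2-\nabla_pG_0^T(A^Tp+y)+\nu^T\nabla_aG_0.$$
With $y=\nabla_pG_0/2$, this is $\mathcal H_{\gamma_0}[G_0]\le0$. Set $s=\gamma_0^2/\gamma^2<1$ and $G_1=sG_0$. Then
$$\mathcal H_\gamma[G_1]=s\mathcal H_{\gamma_0}[G_0]-(1-s)|B^Tp|^2-\tfrac{s(1-s)}4|\nabla_pG_0|^2\le-c_1|p|^2, \tag{12}$$
where $c_1=s(1-s)/M^2$.

*Step 3: smoothing.* Let $Z$ be a random $n\times n$ matrix whose density is smooth, depends only on the Frobenius norm, and is supported in the unit ball. Let $b$ be independent of $Z$, with a smooth density compactly supported in the relative interior of $\Omega_r$. For $0<\tau<1$, put
$$G_2(p,a)=\mathbb E\,G_1(p',a'),\qquad p'=(I+\tau Z)p,\quad a'=(1-\tau)a+\tau b.$$
This function is jointly convex and satisfies $G_2(sp,a)=s^2G_2(p,a)$. Since $Zp$ has the law of $|p|Ze_1$, the pair $(p',a')$ has a density depending smoothly on $(p,a)$ for $p\ne0$. Hence $G_2$ is smooth there, and (12) holds almost surely at $(p',a')$. By dominated convergence,
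$$\nabla_pG_2=\mathbb E\big[(I+\tau Z)^T\nabla_pG_1\big],\qquad\nabla_aG_2=(1-\tau)\,\mathbb E\nabla_aG_1.$$

Average (12) at $(p',a')$ with the rate $(1-\tau)\nu\in\mathcal R$. The rate term becomes exactly $-\nu^T\nabla_aG_2$. Apply Jensen's inequality to the squared gradient. By (11), all remaining changes are $O(\tau)|p|^2$, uniformly in $a$. Thus $\mathcal H_\gamma[G_2]\le-c_1|p|^2/2$ for small $\tau$.

Finally, the second derivative of $|p|^2/\psi(a)$ along $(e,v)\in\mathbb R^n\times\mathcal T$ is
$$\frac2\psi\Big|e+\frac{2a^Tv}{\psi}p\Big|^2+\frac{2|p|^2|v|^2}{\psi^2}.$$
It is positive for $p\ne0$ and $(e,v)\neq0$. Adding a small positive multiple of $|p|^2/\psi$ to $G_2$ gives (9). ∎

We can now state the main result. Let $g(x,a)\in\mathbb R^r$ have entries
$$g_j=\nabla_xW(x,a)^T\big(A_jx+B_j\phi(x,a)\big),\qquad g(0,a)=0.$$

**Theorem 1.** Let $(W,\phi)$ be a concave certificate. Choose $\epsilon>0$ such that the left side of (4) is at most $-3\epsilon|x|^d$. Choose $\delta\in(0,1)$ such that $\frac{\delta}{1-\delta}|\Pi g|\le\epsilon|x|^d$, and $\kappa>0$ with $\kappa\ge r\rho/\delta$. With $\hat\alpha$ and $\eta$ given by (5) and (6), apply
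$$\begin{aligned}u&=\phi(x,\hat\alpha),\\ \dot\xi&=\tfrac1{1-\delta}\Pi g(x,\hat\alpha)-\lambda\xi-\kappa\eta,&&\xi(0)\in\mathcal T,\\ \dot\sigma&=-(\lambda+2\rho)\sigma+\epsilon|x|^d,&&\sigma(0)>0.\end{aligned} \tag{13}$$
For every admissible pair, the closed loop has a unique global solution, with $\hat\alpha(t)\in\Omega_r$. For all $T\ge0$ and $\lambda'\in[0,\lambda]$,
$$\begin{aligned}\mathbb E\Big[e^{\lambda'T}\Big(\underline W(x(T))+\sigma(T)+\tfrac\delta r|\xi(T)|\Big)&+\int_0^Te^{\lambda't}\big(|z|^2-\gamma^2|w|^2\big)dt\Big]\\&\le\overline W(x_0)+2\sigma(0)+2|\xi(0)|.\end{aligned} \tag{14}$$
In particular, this controller with $r$ states solves Problem 1. If $\lambda>0$, $w=0$ and $\alpha$ is deterministic, then $x,u,\xi,\sigma$ tend to zero exponentially.

*Proof.* The constants $\epsilon$ and $\delta$ exist by compactness and homogeneity. For some constant $c$,
$$|\dot x|\le c|x|+|B_ww|,\qquad|\dot\xi|+|\dot\sigma|\le c\big(|\xi|+\sigma+|x|^d\big),\qquad\sigma(t)\ge\sigma(0)e^{-(\lambda+2\rho)t}.$$
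If $d\ne2$, then $B_w=0$, so $x$ is either identically zero or never zero. By Lemma 1, the vector field is locally Lipschitz on the region visited. Solutions are therefore pathwise unique, global and adapted. The same bounds show that $\sup_{t\le T}(|x|^d+|\xi|+\sigma)$ is integrable, which justifies the expectations below.

Consider the Lyapunov candidate
$$S=U(x,\xi,\sigma)-\xi^T\beta,\qquad\beta=(1-\delta)\alpha+\delta\mathbf 1/r.$$
The drift of $\beta$ is $\tilde\nu=(1-\delta)\nu\in\mathcal R$. Its martingale part has no effect on the mean of $S$. Indeed, $m$ is bounded on $[0,T]$, so Fubini's theorem and the martingale property give
$$\mathbb E[f(T)^Tm(T)]=\mathbb E\int_0^T\dot f^Tm\,dt\qquad\text{for }f=e^{\lambda't}\xi.$$
Consequently
$$\mathbb E\big[e^{\lambda'T}S(T)-S(0)\big]=\mathbb E\int_0^Te^{\lambda't}(\mathcal D+\lambda'S)\,dt, \tag{15}$$
where, by (7),
$$\mathcal D=\alpha^Tg+\nabla_xW^TB_ww+\psi\dot\sigma+(\hat\alpha-\beta)^T\dot\xi-\xi^T\tilde\nu.$$
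Here and below, $W$, $g$ and $\psi$ are evaluated at $\hat\alpha$.

Since $\beta^T\Pi=(1-\delta)\alpha^T\Pi$, the unknown parameter cancels from the terms containing $g$:
$$\alpha^Tg+\tfrac1{1-\delta}(\hat\alpha-\beta)^T\Pi g=\hat\alpha^Tg+\tfrac\delta{1-\delta}\hat\alpha^T\Pi g.$$
Use this identity, the formula $S=W+\sigma\psi+\xi^T(\hat\alpha-\beta)$, and (6) in the term $\xi^T\tilde\nu$. We obtain
$$\begin{aligned}\mathcal D+\lambda S={}&\big[\hat\alpha^Tg+\tilde\nu^T\nabla_aW+\lambda W+\nabla_xW^TB_ww\big]+\tfrac\delta{1-\delta}\hat\alpha^T\Pi g\\&+\big[\psi\,(\epsilon|x|^d-2\rho\sigma)-2\sigma\hat\alpha^T\tilde\nu\big]+\kappa\,\eta^T\big(\beta-\tilde\nu/\kappa-\hat\alpha\big).\end{aligned}$$
The four terms are bounded as follows.

- By (4) at $a=\hat\alpha$ and completion of the square, the first is at most $\gamma^2|w|^2-|z|^2-3\epsilon|x|^d$.
- The second is at most $\epsilon|x|^d$, since $|\hat\alpha|\le1$.
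- The third is at most $2\epsilon|x|^d$, since $1\le\psi\le2$ and $|\hat\alpha^T\tilde\nu|\le\rho$.
- Since $\beta_i\ge\delta/r\ge\rho/\kappa$, the point $\beta-\tilde\nu/\kappa$ lies in $\Omega_r$. The fourth is therefore nonpositive by (7).

Thus $\mathcal D+\lambda S\le\gamma^2|w|^2-|z|^2$. Since $S\ge0$, the same holds with $\lambda'$. Now (15) and (8) give (14). ∎

**Remark 1.** With a measured deterministic parameter, integrating (4) gives (14) without the terms in $\xi$ and $\sigma$. Starting from $\xi(0)=0$, adaptation adds only the arbitrarily small constant $2\sigma(0)$ to this bound. If $W=\sum_ia_ix^T\mathcal P_ix$, then $\hat\alpha$ is the Euclidean projection onto $\Omega_r$ of the vector with entries $(\xi_i+x^T\mathcal P_ix)/(2\sigma)$.

**Remark 2.** The hypothesis of Oliveira et al. (2025) implies that of Theorem 1, with the same gains. Let $A_c=A(a)+B(a)\sum_ia_iK_i$. At zero mismatch, their inequality gives
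$$\begin{bmatrix}\mathrm{He}(A_cN)&\star\\P(a)-N^T+\mu A_cN&-\mu\,\mathrm{He}(N)\end{bmatrix}<0, \tag{16}$$
with $P(a)>0$ affine, $N$ constant and $\mu>0$. Multiply by $[\,I\ \ (N^{-1}A_cN)^T\,]$ on the left and by its transpose on the right. After a congruence with $N^{-1}$, this yields $\mathrm{He}(\mathcal PA_c)<0$ for the affine matrix $\mathcal P=N^{-T}PN^{-1}$. A large multiple of $x^T\mathcal P(a)x$ then satisfies (4) for some $\lambda>0$, $\rho>0$ and finite $\gamma$.

**Theorem 2.** Let $z=(x,u)$, fix $\lambda\ge0$, and consider the full class (2). For every $\gamma>\gamma^*$, a dual certificate exists, and the controller (13) built from it by Lemma 2 solves Problem 1. For $\gamma<\gamma^*$, no dual certificate exists and no causal controller satisfies (3). The infimal gain is thus the same with and without measurement of $\alpha$.

*Proof.* The first claim follows from Lemma 3, Lemma 2 and Theorem 1. Every causal controller, including (13), produces an input allowed in the definition of $\gamma^*$. This gives the second claim. ∎

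To obtain finite LMIs, take $G=q(p,a)/|p|^{2j}$, where $q$ is a form of degree $2j+2$ in $p$ and a polynomial of degree at most $\ell$ in $a$. Eliminate $a_r$ and put $\chi=(p,a_1,\dots,a_{r-1})$. The set $\mathcal K=\{|p|=1\}\times\Omega_r$ is described by $h_i\ge0$, where the $h_i$ are
$$\pm(1-|p|^2),\quad a_1,\dots,a_r,\quad2-|\chi|^2.$$
Consider the matrices
$$\nabla^2G,\qquad\begin{bmatrix}\frac14|\nabla_pG|^2-\mathcal H_\gamma[G]&\star\\\frac12\nabla_pG&I\end{bmatrix}\quad(\nu\text{ a vertex of }\mathcal R). \tag{17}$$
After differentiating, set $|p|=1$ in the denominators. Each matrix is then a polynomial in $\chi$, affine in $\gamma^{-2}$ and in the coefficients of $q$.

**Corollary 1.** In the setting of Theorem 2, require for each matrix $F$ in (17) that
$$F-\tau I=\Sigma_0+\sum_ih_i\Sigma_i,\qquad\tau>0, \tag{18}$$
where the $\Sigma_i$ are sum-of-squares matrices of degree at most $2\ell$, depending on $F$. In terms of Gram matrices, these are finite LMI conditions. Every solution gives a controller (13) solving Problem 1. For each $\gamma>\gamma^*$, they are feasible for some $(j,\ell)$.

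*Proof.* By a Schur complement, homogeneity and affinity in $\nu$, positivity of (17) on $\mathcal K$ is equivalent to (9). This proves sufficiency.

For $\gamma>\gamma^*$, take $G$ from Lemma 3. Approximate it in $C^2$ near $\mathcal K$ by a polynomial $q_0$, which can be taken even in $p$. The function $|p|^2q_0(p/|p|,a)$ has the required form and also approximates $G$ in $C^2$ on $\mathcal K$. For a close enough approximation, the matrices (17) remain positive definite there.

Now apply the theorem of Scherer and Hol (2006): a symmetric polynomial matrix that is positive definite on $\{h_i\ge0\ \forall i\}$, where one $h_i$ defines a ball, has a representation (18) of some finite degree. ∎

For $j=0$ we have $G=p^TX(a)p$ and $u=-B(\hat\alpha)^TX(\hat\alpha)^{-1}x$. Writing $\partial_v$ for a directional derivative, (9) becomes
$$\begin{bmatrix}\mathrm{He}(AX)+\lambda X-\partial_\nu X-BB^T+\gamma^{-2}B_wB_w^T&\star\\X&-I\end{bmatrix}<0,\qquad\begin{bmatrix}\frac12\partial_v^2X&\star\\\partial_vX&X\end{bmatrix}>0$$
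for $\nu\in\mathcal R$ and $0\ne v\in\mathcal T$. The first inequality is the usual measured-parameter LMI. The second is the only extra condition for adaptation, and no line search is involved.

For constant parameters, concavity costs nothing in pure stabilization.

**Corollary 2.** Consider pure stabilization. Let $K(a)$ be $C^2$, and let $A(a)+B(a)K(a)+\lambda_0I$ be Hurwitz on $\Omega_r$ for some $\lambda_0>0$. Then $\phi=K(a)x$ has a concave certificate with $\lambda=d\lambda_0$, for some $d\in(0,2)$ and all sufficiently small $\rho$. For deterministic parameters, (13) then gives $|x(t)|=O(e^{-\lambda_0t})$.

In particular, some controller (13) stabilizes every constant-parameter plant if and only if every pair $(A(a),B(a))$ is stabilizable.

*Proof.* Let $P(a)$ solve $\mathrm{He}\big(P(A+BK+\lambda_0I)\big)=-I$, and put $V=x^TP(a)x$. Let primes denote derivatives along a unit vector of $\mathcal T$. By compactness, $V''\le cV$ for some $c>0$. Set $s=1/(1+c)$, $d=2s$ and $W=V^s\psi^{1-s}$. Since $\psi''/\psi\le-1$,
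$$\frac{W''}W=s\frac{V''}V+(1-s)\frac{\psi''}\psi-s(1-s)\Big(\frac{V'}V-\frac{\psi'}\psi\Big)^2\le sc-(1-s)=0.$$
At $\nu=0$, the left side of (4) is $-sW|x|^2/V<0$. It stays negative for small $\rho$, and Theorem 1 applies.

Stabilizability is clearly necessary. If it holds, then $\mathrm{He}(AX)<BB^T$ has a solution $X>0$ at each $a$. A partition of unity gives a smooth solution, and $K=-\frac12B^TX^{-1}$ meets the hypothesis for some $\lambda_0>0$. ∎

## 4 Comparative examples

**Example 1.** For their benchmark, Oliveira et al. (2025) report feasibility up to $k=775$. For every $k>0$, each plant of that polytope has the form
$$A=\begin{bmatrix}a_0&0\\c_0&0\end{bmatrix},\quad B=\begin{bmatrix}b_0\\c_0\end{bmatrix},\qquad b_0<0<c_0,\quad a_0>b_0.$$
The law $u=fx_1+x_2$ gives the determinant $c_0(a_0-b_0)>0$, and a negative trace for large $f$. Corollary 2 thus applies for all $k>0$. Since a constant gain suffices here, we turn to a harder system.

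**Example 2.** Let $r=2$, $\theta=\alpha_1-\alpha_2\in[-1,1]$, $k\ge0$ and
$$A=\begin{bmatrix}-1&0\\k\theta&16\end{bmatrix},\qquad B=\begin{bmatrix}-\theta\\1\end{bmatrix}.$$
The vector $p=(1,\theta)$ satisfies $p^TB=0$ and $p^TA=(k\theta^2-1,\ 16\theta)$. Under $u=-f_1x_1-f_2x_2$, the closed-loop matrix has
$$\operatorname{tr}A_c=15+\theta f_1-f_2,\qquad\det A_c=f_2(1-k\theta^2)-16+16\theta f_1.$$
Three earlier approaches fail for every $k\ge1$.

- *The condition of Oliveira et al. (2025).* Apply the upper-left block of (16) to $p$ at $\theta=\pm1$ and add. This gives $(k-1)N_{11}+16N_{22}<0$, contradicting $\mathrm{He}(N)>0$ for every $\mu$.
- *Constant gains.* Positivity of the determinant at $\theta=0$ and $\theta=\pm1$ requires both $f_2>16$ and $f_2(1-k)>16$.
- *Parameter-independent Lyapunov functions.* Let $x$ minimize a radially unbounded $C^1$ function $V$ on $|x_1|+|x_2|\ge1$. Choose signs $s_i\in\{\pm1\}$ with $s_ix_i=|x_i|$. Then $\nabla V(x)=c(s_1,s_2)$ with $c\ge0$. At $\theta=s_1s_2$, every input gives $\dot V=c\big((k-1)|x_1|+16|x_2|\big)\ge0$.

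For $k<17$, take $f_2>272/(17-k)$ and $f_1=(f_2-16)\theta$. The trace is at most $-1$. The determinant is affine in $\theta^2$, with positive end values $f_2-16$ and $(17-k)f_2-272$. Corollary 2 therefore applies with two vertex gains for all $k<17$. This range is optimal, because the eigenvalue $16$ is uncontrollable when $k\theta^2=17$.

Time variation is also covered. For $k=2$, take $f_1=4\theta$, $f_2=32$ and
$$P=\begin{bmatrix}1&2\theta\\2\theta&5\end{bmatrix},\qquad\mathrm{He}(PA_c)+\dot P=\begin{bmatrix}-2&\star\\8\theta^3-12\theta+2\dot\theta&128\theta^2-160\end{bmatrix}.$$
For $|\dot\theta|\le1$, the off-diagonal entry has modulus at most $4\sqrt2+2<8$. The diagonal entries are negative, with product at least $64$. Theorem 1 thus gives exponential stability for all $|\dot\theta|\le1$, and a finite gain for any $B_w,C,D$.

**Example 3.** Concavity cannot be removed from Theorem 1, nor the martingale from Theorem 2. Let $\lambda=\rho=0$, let $\theta\in[-1,1]$ be constant, and consider
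$$\dot x_1=-x_1+w_1,\qquad\dot x_2=x_2+2\theta x_1+u+w_2,\qquad z=(\varepsilon x,u).$$
Rescaling the state gives $z=(x,u)$. The variable $\zeta=x_2+\theta x_1$ obeys $\dot\zeta=\zeta+u+\theta w_1+w_2$.

With $\theta$ measured, $u=-21\zeta$ gives a squared gain from $w$ to $u$ of at most $2(21/20)^2<2.4$. For small $\varepsilon>0$, the bounded real lemma and a partition of unity give a smooth $W=x^TP(\theta)x$ satisfying (4) with $\gamma^2=2.4$.

Now let a deterministic causal controller that measures only $x$ satisfy (3) for $\theta=\pm1$. Start from $x_0=0$ and apply $w=L(1+t,\,-2\theta t)$ on $[0,1]$, with $L>0$. Both signs produce the same state trajectory, with $x_1(1)=L$. For one of them, $|\zeta(1)|\ge L$. For that sign, continue with
$$w=3L\operatorname{sign}(\zeta(1))\,e^{1-t}(\theta,1),\qquad t>1.$$
The total disturbance energy is $38L^2/3$, so (3) implies $\zeta\in L_2$. This forces $|\int_1^\infty e^{1-t}u\,dt|\ge4L$, and hence $\int u^2dt\ge32L^2$. Letting $L\to\infty$ in (3) gives $\gamma^2\ge48/19>2.4$.

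## 5 Conclusion

A gain-scheduled state feedback with a concave certificate can be implemented without measuring the parameter, at the same decay rate, gain and rate bound. This removes the slack and mismatch conditions of earlier adaptive gain-scheduling designs and strengthens their conclusions. For rates bounded in conditional mean and positive definite costs, the resulting LMI hierarchy approaches the best gain of any causal controller. No bound on the required LMI degrees is given, and the exact optimum for deterministic parameters alone is not characterized here.
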